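\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Fm}{F_{\mathrm{mon}}^d}
\newcommand{\Fs}{F_{\pm}^d}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\deter}{\mathrm{det}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Monte Carlo Complexity of Approximating\\
Multivariate Monotone Functions to High Accuracy}
\author{Claude}
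\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the minimal Monte Carlo error for the $L_1$-approximation of
bounded monotone functions on $[0,1]^d$ from $n\ge 2^d$ function values is
$n^{-1/d}/\sqrt d$, up to absolute constants. This closes a gap of order $d^2$
in bounds of Kunsch. For $\eps<1/\sqrt d$ the complexity is therefore
$(\Theta(1/(\eps\sqrt d)))^d$. The best methods known for small $\eps$ were
deterministic, but randomization turns out to reduce the error by a factor of
order $d$ for all $n\ge\max\{2^d,d^{d/2}\}$. Independent uniform nodes achieve
the optimal error, and the lower bound holds even for adaptively chosen linear
functionals. For $n<2^d$ we improve the known upper bound, but a logarithmic
gap remains. We show that this logarithm is unavoidable for linear
approximation in $L_2$, by determining the $L_2$-Kolmogorov widths of the class
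up to absolute constants for all $n\ge2$ and all $d$.
\end{abstract}

\noindent\textbf{Keywords.} Monte Carlo approximation; monotone functions;
information-based complexity; power of randomization; Kolmogorov widths.

\section{Introduction}\label{sec:intro}

Let $\R^d$ be ordered coordinatewise. We wish to recover a function from
\[
 \Fm:=\{f:[0,1]^d\to[-1,1]\mid x\le y\Rightarrow f(x)\le f(y)\}
\]
in the norm of $L_1([0,1]^d)$. A deterministic algorithm $A_n$ evaluates $f$ at
no more than $n$ adaptively selected nodes and returns an integrable function.
A Monte Carlo algorithm is a random choice of such an algorithm, subject to the
usual measurability assumptions, see~\cite{TWW}. The minimal errors are
\[
 e^{\deter}(n,d):=\inf_{A_n}\sup_{f\in\Fm}\|f-A_n(f)\|_1,\qquad
 e^{\ran}(n,d):=\inf_{(A_n^\omega)}\sup_{f\in\Fm}\E\|f-A_n^\omega(f)\|_1 .
\]
The complexities $n^{\deter}(\eps,d)$ and $n^{\ran}(\eps,d)$ are the least $n$
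for which these errors are at most $\eps$. Throughout, $c$, $C$ and the
constants hidden in $\asymp$ are positive and \emph{absolute}; in particular
they do not depend on $d$.

Hinrichs, Novak and Wo\'zniakowski~\cite{HNW} proved that the deterministic
problem has the curse of dimensionality. Kunsch~\cite{Ku} showed that
randomization lifts the curse:
\begin{equation}\label{eq:Ku1}
 n^{\ran}(\eps,d)\le
 \exp\Bigl[C\,\frac{\sqrt d}{\eps}\Bigl(1+\log\frac d\eps\Bigr)^{3/2}\Bigr].
\end{equation}
He also proved the lower bound $c\exp(c\sqrt d/\eps)$ for
$C/\sqrt d\le\eps\le c$. For smaller errors much less is known. Adapting
Papageorgiou's work on integration~\cite{Pa}, Kunsch obtained
\begin{equation}\label{eq:Ku2}
 \frac1{6d}\,n^{-1/d}\le e^{\ran}(n,d)\le e^{\deter}(n,d)\le d\,n^{-1/d},
\end{equation}
and pointed out that the resulting complexity bounds are superexponentially far
apart \cite[Remark~2.2]{Ku}. For $\eps<1/\sqrt d$ the grid method behind
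\eqref{eq:Ku2} gives a better bound than \eqref{eq:Ku1}. This suggests that
randomization is useful only at low accuracy. We show that this is not so.

Our main result is that
\begin{equation}\label{eq:main}
 e^{\ran}(n,d)\asymp\frac{n^{-1/d}}{\sqrt d}
 \qquad\text{for all $d\ge1$ and $n\ge2^d$.}
\end{equation}
For comparison, Section~\ref{sec:det} contains a short proof that
$e^{\deter}(n,d)\asymp\min\{1,\sqrt d\,n^{-1/d}\}$. Thus the advantage of Monte
Carlo grows with the budget until it reaches a factor of order $d$, and then
stays there. In terms of cost, this is a factor of at least $(cd)^d$ for every
$\eps<\min\{1/50,1/\sqrt d\}$.

In Section~\ref{sec:UB} we construct a method with independent uniform nodes
whose error, for every $n\ge2$, is at most a constant multiple of
\begin{equation}\label{eq:Lambda}
 \Lambda(n,d):=
 \begin{cases}
  \min\Bigl\{1,\ \dfrac{\sqrt d}{\log_2n}\,\log_2\dfrac{2d}{\log_2n}\Bigr\}
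     &\text{if }2\le n<2^d,\\[2ex]
  n^{-1/d}/\sqrt d&\text{if }n\ge2^d,
 \end{cases}
\end{equation}
see Theorem~\ref{thm:UB}. For $\eps\ge1/\sqrt d$ this replaces the factor
$(1+\log(d/\eps))^{3/2}$ in \eqref{eq:Ku1} by $\log(2\eps\sqrt d)$.
Section~\ref{sec:LB} contains two lower bounds. Theorem~\ref{thm:LB} completes
\eqref{eq:main}, and it applies to algorithms that use arbitrary linear
functionals. Theorem~\ref{thm:L2} concerns the strategy shared by \cite{Ku} and
this paper, which is to approximate linearly in $L_2$ and then to round. The
optimal mean square error of the linear stage is of order $\Lambda(n,d)$ for
\emph{all} $n\ge2$ and $d\ge1$, so no other basis or node distribution improves
that stage. We do not determine the exact order of $e^{\ran}(n,d)$ for
$n=2^{o(d)}$.

The strategy goes back to Bshouty and Tamon~\cite{BT}, who used it to learn
monotone Boolean functions; lower bounds for that problem are due to Blum, Burch
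and Langford~\cite{BBL}. For continuous product measures, Harms and
Yoshida~\cite{HY} and Black~\cite{Bl} gave learning algorithms whose sample
sizes have exponents $\sqrt d/\eps^2$ and $\sqrt d/\eps$, respectively, up to
logarithmic factors. Such estimates do not resolve the range $\eps<1/\sqrt d$,
where the whole question is about the logarithm in the exponent. The new point
in our upper bound is Lemma~\ref{lem:tail}. It controls the sum of the
refinement levels of a Haar expansion on a graded mesh, whereas
\cite[Lemma~3.2]{Ku} controls the number of active variables on a uniform mesh.

\section{The deterministic benchmark}\label{sec:det}

\subsection{A change of variables}\label{sec:change}

Let $\rho(u):=2\sin^2(\pi u)$ for $u\in[0,1]$, and let $\mu$ be the probability
measure with density $\rho_d(u):=\prod_{j=1}^d\rho(u_j)$. Applying the
distribution function of $\rho$ in each coordinate is an order isomorphism of
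the cube that carries $\mu$ to Lebesgue measure. We may therefore prove upper
bounds in $L_p(\mu)$. Nodes with law $\mu$ correspond to uniform nodes in the
original problem, and an equidistant mesh corresponds to a mesh that is refined
towards the boundary.

We have $\int_0^1\rho'=0$ and $\int_0^1(\rho')^2/\rho=4\pi^2$. By independence
and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:score}
 \int\Bigl|\sum_{j=1}^d\partial_j\rho_d(u)\Bigr|\dd u
 =\int\Bigl|\sum_{j=1}^d\frac{\rho'(u_j)}{\rho(u_j)}\Bigr|\dd\mu(u)
 \le2\pi\sqrt d .
\end{equation}
Extended by zero, $\rho_d$ is continuously differentiable on $\R^d$.

For $m\in\N$ we divide the cube into $m^d$ \emph{cells} $Q_i$ of side $1/m$,
indexed in the natural way by $i\in\{0,\dots,m-1\}^d$. We write
$\ones=(1,\dots,1)$ and $|i|=i_1+\dots+i_d$.

\subsection{The worst case error}

The following estimate serves only to measure the gain from randomization. Its
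lower bound uses the extremal interpolants, as in~\cite{HNW}.

\begin{proposition}\label{prop:det}
For all $n,d\ge1$,
\[
 \tfrac1{50}\min\{1,\sqrt d\,n^{-1/d}\}\le e^{\deter}(n,d)
 \le\min\{1,2\pi\sqrt d\,n^{-1/d}\}.
\]
\end{proposition}

\begin{proof}
For the lower bound we use Lebesgue measure. Put $S(x)=\sum_jx_j-d/2$, and let
$f$ be $S/\sqrt d$ truncated to $[-1,1]$. Let $Y$ be the set of nodes that a
given algorithm uses on $f$. The functions
\begin{align*}
 f^+(x)&=\min(\{1\}\cup\{f(y):y\in Y,\ y\ge x\}),\\
 f^-(x)&=\max(\{-1\}\cup\{f(y):y\in Y,\ y\le x\})
\end{align*}
belong to $\Fm$ and agree with $f$ on $Y$. Hence the worst case error is at
least $\frac12\|f^+-f^-\|_1$. Put $w=\min\{\sqrt d/2,\ d\,n^{-1/d}/(6\eu)\}$.
The points that are comparable to some node within $\ell_1$-distance $w$ have
volume at most $2nw^d/d!\le2\cdot6^{-d}\le1/3$. By Chebyshev's inequality, the
set $\{|S|\ge\sqrt d/2\}$ also has volume at most $1/3$. At every other point,
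$f^+-f^-\ge2w/\sqrt d$. So the error is at least $w/(3\sqrt d)$, which gives the
claim.

For the upper bound we use $\mu$. The zero algorithm has error $1$. Otherwise
let $m=\lfloor n^{1/d}\rfloor+1$. Define a monotone function $\tilde f$ on
$\R^d$ as follows: it equals $f$ on $(0,1)^d$, it is $1$ if some coordinate is
at least $1$, and it is $-1$ elsewhere. The values of $f$ at the $(m-1)^d$
interior grid points determine $\tilde f$ at all grid points. On each cell we
return the mean of $\tilde f$ at the lowest and the highest corner. By
\eqref{eq:score}, the error is at most
\begin{align*}
 \frac12\int\bigl[\tilde f(u+\tfrac1m\ones)-\tilde f(u-\tfrac1m\ones)\bigr]\dd\mu(u)
 &\le\frac12\int_{\R^d}
   \bigl|\rho_d(u-\tfrac1m\ones)-\rho_d(u+\tfrac1m\ones)\bigr|\dd u\\
 &\le\frac{2\pi\sqrt d}m .\qedhere
\end{align*}
\end{proof}

\section{Gaining a factor $d$ with Monte Carlo}\label{sec:UB}

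In this section all norms refer to $\mu$. Let $\Fs\subset\Fm$ consist of the
functions with values in $\{-1,1\}$, and put $\sgn0:=1$.

Fix $m\in\N$. For $\ell\in\N_0$, let $E_\ell$ be the orthogonal projection of
$L_2(\rho)$ onto the step functions on $m2^\ell$ intervals of equal length. Let
$W_0$ be the range of $E_0$, and for $\ell\ge1$ let $W_\ell$ be the range of
$E_\ell-E_{\ell-1}$. Then $L_2(\mu)$ is the orthogonal sum of the spaces
\[
 W_\lambda:=W_{\lambda_1}\otimes\dots\otimes W_{\lambda_d},
 \qquad\lambda\in\N_0^d .
\]
We denote the components of $f$ by $f_\lambda$. For $k\in\N_0$, let $P$ be the
orthogonal projection onto
\[
 V_{m,k}:=\bigoplus_{|\lambda|\le k}W_\lambda .
\]
This space has a sparse grid of Smolyak type~\cite{Sm} inside each cell. Indeed,
for $\ell\ge1$ the space $W_\ell$ splits into $m$ pieces of dimension
$2^{\ell-1}$, each supported on one interval of length $1/m$. Hence
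$V_{m,k}=\bigoplus_QV_Q$, where $V_Q$ consists of functions supported on the cell
$Q$, contains the indicator of $Q$, and has dimension
\begin{equation}\label{eq:M}
 M=\sum_{|\lambda|\le k}\ \prod_{j=1}^d2^{\max\{\lambda_j-1,0\}}
 \le2^k\binom{d+k}k .
\end{equation}

For $k=d$ we have $M\le8^d$. In terms of dimension, this is no more expensive
than refining the full grid by a factor of $8$. The next lemma shows that it
divides the bound on the squared error by $d+1$.

\begin{lemma}\label{lem:tail}
For every $f\in\Fs$,
\[
 \sum_{\lambda\in\N_0^d}|\lambda|\,\|f_\lambda\|_2^2\le\frac{8\pi\sqrt d}m,
 \qquad\text{and hence}\qquad
 \|f-Pf\|_2^2\le\frac{8\pi\sqrt d}{m(k+1)} .
\]
\end{lemma}

\begin{proof}
Fix all coordinates except $u_j$. There is a threshold $\theta_j\in[0,1]$,
depending on these coordinates, such that $f=-1$ for $u_j<\theta_j$ and $f=1$
for $u_j>\theta_j$. Since $\rho(0)=\rho(1)=0$, we have
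$\int_0^1f\,\rho'(u_j)\dd u_j=-2\rho(\theta_j)$. Integrating over the other
coordinates, summing over $j$ and using \eqref{eq:score}, we get
\begin{equation}\label{eq:infl}
 \sum_{j=1}^d\int\rho(\theta_j)\dd\mu
 =-\frac12\int f\sum_{j=1}^d\partial_j\rho_d\dd u\le\pi\sqrt d .
\end{equation}

Now consider a univariate function $s=\sgn(\cdot-\theta)$. It differs from
$E_\ell s$ only on the mesh interval that contains $\theta$. Let $\alpha$ and
$\beta$ be the $\rho$-masses of the parts of this interval to the left and to
the right of $\theta$. As $\rho$ is unimodal, $\rho\le\rho(\theta)$ holds on one
of the two parts. Therefore
\[
 \|s-E_\ell s\|_{L_2(\rho)}^2=\frac{4\alpha\beta}{\alpha+\beta}
 \le4\min\{\alpha,\beta\}\le\frac{4\rho(\theta)}{m2^\ell}.
\]
Let $E_\ell^{(j)}$ denote $E_\ell$ acting on the $j$th variable. Then
$\|f-E_\ell^{(j)}f\|_2^2=\sum_{\lambda:\lambda_j>\ell}\|f_\lambda\|_2^2$, and so
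\[
 \sum_\lambda|\lambda|\,\|f_\lambda\|_2^2
 =\sum_{j=1}^d\sum_{\ell=0}^\infty\|f-E_\ell^{(j)}f\|_2^2
 \le\frac8m\sum_{j=1}^d\int\rho(\theta_j)\dd\mu\le\frac{8\pi\sqrt d}m .
\]
The second claim follows because $f-Pf$ consists of the components with
$|\lambda|\ge k+1$.
\end{proof}

The identity in \eqref{eq:infl} is a Margulis--Russo formula for translations.
Its summands are geometric influences in the sense of Keller, Mossel and
Sen~\cite{KMS}.

\paragraph{The algorithm.}
Draw $n$ independent nodes with law $\mu$. A \emph{diagonal} is a maximal
sequence of cells $Q_i,Q_{i+\ones},Q_{i+2\cdot\ones},\dots$, as in \cite{Pa,Ku}.
There are $m^d-(m-1)^d\le d\,m^{d-1}$ diagonals. For a cell $Q$, let $\mu_Q$ be
$\mu$ conditioned on $Q$, and let $\psi_1,\dots,\psi_M$ be an orthonormal basis
of $V_Q$ in $L_2(\mu_Q)$. Let $X_1,\dots,X_s$ be the nodes in $Q$, in the order
drawn. We define $Hf$ on $Q$ as follows.
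\begin{itemize}
\item If $s\ge2$, then
\[
 Hf:=f(X_1)+\sum_{r=1}^M\Bigl[\frac1{s-1}\sum_{a=2}^s
       \bigl(f(X_a)-f(X_1)\bigr)\psi_r(X_a)\Bigr]\psi_r .
\]
\item If $s=1$, then $Hf:=f(X_1)$.
\item If $s=0$, find the nearest cell below $Q$ in its diagonal that contains a
node, and let $Hf$ be the value of $f$ at the first node of that cell. If there
is no such cell, then $Hf:=0$.
\end{itemize}
The map $H$ is linear in the observed values. Subtracting $f(X_1)$ removes the
sampling error wherever $f$ is constant on a cell. Together with the rule for
empty cells, this preserves the rate $n^{-1/d}$.

Finally we round each level set, following \cite[Lemma~3.1]{Ku}:
\[
 A(f):=\frac12\int_{-1}^1\sgn(Hf^t)\dd t,\qquad f^t:=\sgn(f-t)\in\Fs .
\]
The values of $f$ at the nodes determine those of every $f^t$.

\begin{theorem}\label{thm:UB}
For all $d,m,n\in\N$, $k\in\N_0$ and $f\in\Fm$,
\begin{equation}\label{eq:Delta}
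 \E\|f-Hf\|_2^2\le\Delta,\qquad\E\|f-A(f)\|_1\le2\Delta,\qquad
 \Delta:=\frac{8\pi\sqrt d}{m(k+1)}+\frac{17Md\,m^{d-1}}n .
\end{equation}
If $n\ge2$ and $\Lambda(n,d)<1$, then $m$ and $k$ can be chosen so that
$\Delta\le C\Lambda(n,d)$ and $\dim V_{m,k}\le n$. In particular,
$e^{\ran}(n,d)\le C\Lambda(n,d)$ for all $n\ge2$ and $d\ge1$.
\end{theorem}

\begin{proof}
First let $f\in\Fs$, and fix a diagonal. Every point of one of its cells lies
below every point of the next cell. The diagonal therefore consists of a block
of cells with $f\equiv-1$, at most one \emph{mixed} cell on which $f$ takes both
values, and a block of cells with $f\equiv1$. Either block may be missing.

Within each block, $Hf=f$ except on the initial run of cells without nodes. If
this run has measure greater than $t$, then the shortest initial segment of the
block with measure greater than $t$ contains no node. This has probability at
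most $(1-t)^n$, so the expected measure of the run is at most $1/(n+1)$. On the
run in the first block we have $Hf=0$, and on the run in the second block
$|f-Hf|\le2$. The two blocks thus contribute at most $5/n$ to $\E\|f-Hf\|_2^2$.

Let $Q$ be the mixed cell, and condition on its number $s$ of nodes. These nodes
are then independent with law $\mu_Q$. Suppose that $s\ge2$, and condition on
$X_1$ as well. Since $V_Q$ contains the constants, $Hf$ is an unbiased estimator
of $Pf$ on $Q$. Each of its $M$ coefficients has variance at most
$4/(s-1)\le12/(s+1)$. By orthogonality,
\[
 \E\bigl[\|f-Hf\|_{L_2(\mu_Q)}^2\bigm|s\bigr]
 \le\|f-Pf\|_{L_2(\mu_Q)}^2+\frac{12M}{s+1}.
\]
This is also true for $s\le1$, because then $|f-Hf|\le2$. Since $s$ is binomial
with parameters $n$ and $\mu(Q)$, we have $\E[\mu(Q)/(s+1)]\le1/(n+1)$. Summing
over the diagonals gives
\[
 \E\|f-Hf\|_2^2\le\|f-Pf\|_2^2+d\,m^{d-1}\,\frac{12M+5}n\le\Delta
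\]
by Lemma~\ref{lem:tail}. Moreover, $|f-\sgn h|\le2(f-h)^2$ for every real $h$, so
$\E\|f-\sgn Hf\|_1\le2\Delta$.

A general $f\in\Fm$ satisfies $f=\frac12\int_{-1}^1f^t\dd t$ pointwise. Jensen's
inequality, Fubini's theorem and the linearity of $H$ now give
\eqref{eq:Delta}.

It remains to choose the parameters. If $n\ge16^d$, take $k=d$ and
$m=\lfloor n^{1/d}/16\rfloor\ge n^{1/d}/32$. Then $\dim V_{m,k}\le(8m)^d\le n$.
Using $d^{3/2}\le2^d$, we obtain
\[
 \Delta\le\frac{8\pi}{m\sqrt d}+\frac{17\,d\,2^{-d}}m
 \le\frac{43}{m\sqrt d}\le C\,\frac{n^{-1/d}}{\sqrt d}.
\]

If $n<16^d$, put $\ell=\min\{\log_2n,d\}$ and $y=\log_2(2d/\ell)\ge1$. Because
$\Lambda(n,d)<1$, we have $\ell\ge\sqrt d$ and
$1/\sqrt d\le\sqrt d\,y/\ell\le16\Lambda(n,d)$. Take $m=1$ and
$k=\lfloor\kappa\rfloor$ with $\kappa=\ell/(32y)$. The function
$t\mapsto(4\eu d/t)^t$ is increasing on $(0,d]$, so \eqref{eq:M} gives
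\[
 \log_2M\le\kappa\log_2\frac{4\eu d}\kappa
 =\kappa\bigl(\log_2(64\eu)+\log_2y+y\bigr)\le10\kappa y\le\frac\ell2 .
\]
Hence $\dim V_{1,k}=M\le n$, and
\[
 \Delta\le256\pi\,\frac{\sqrt d\,y}\ell+17\,d\,2^{-\sqrt d/2}\le C\Lambda(n,d).
\]
When $\Lambda(n,d)=1$, the zero algorithm proves the last assertion of the
theorem.
\end{proof}

\begin{remark}[Low accuracy]
Let $1/\sqrt d\le\eps<1$. Take $m=1$, $k=\lceil32\pi\sqrt d/\eps\rceil$ and
$n=\lceil68Md/\eps\rceil$. Then $2\Delta\le\eps$ and $M\le(2\eu(1+d/k))^k$.
Consequently
\[
 n^{\ran}(\eps,d)\le
 \exp\Bigl[C\,\frac{\sqrt d}\eps\,\log\bigl(2\eps\sqrt d\bigr)\Bigr].
\]
\end{remark}

\begin{remark}[The role of the graded mesh]
The first inequality of Lemma~\ref{lem:tail} fails for large $d$ if $\mu$ is
replaced by Lebesgue measure. Let $m\ge d$, $\theta=1-1/(2m)$ and
$f(x)=\sgn(\max_jx_j-\theta)$. Then
$\|f-E_0^{(j)}f\|_2^2=\theta^{d-1}/m\ge1/(2m)$ for each $j$, so the sum in the
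lemma is at least $d/(2m)$.
\end{remark}

\section{The limits of randomized approximation}\label{sec:LB}

\subsection{The results}

We return to Lebesgue measure.

\begin{theorem}\label{thm:LB}
For all $n,d\ge1$,
\[
 e^{\ran}(n,d)\ge\frac1{6400}\,\frac{n^{-1/d}}{\sqrt d}.
\]
The same bound holds for Monte Carlo algorithms that use at most $n$ adaptively
chosen linear functionals of any kind.
\end{theorem}

\begin{corollary}\label{cor:main}
For $d\ge1$ and $n\ge2^d$,
\[
 e^{\ran}(n,d)\asymp\frac{n^{-1/d}}{\sqrt d},\qquad
 \frac{e^{\deter}(n,d)}{e^{\ran}(n,d)}\asymp\min\{\sqrt d\,n^{1/d},\,d\}.
\]
For $0<\eps<1/\sqrt d$,
\[
 \Bigl(\frac c{\eps\sqrt d}\Bigr)^d\le n^{\ran}(\eps,d)
 \le\Bigl(\frac C{\eps\sqrt d}\Bigr)^d .
\]
If also $\eps<1/50$, then $n^{\deter}(\eps,d)\ge(cd)^d\,n^{\ran}(\eps,d)$.
\end{corollary}

\begin{proof}
The first line combines Proposition~\ref{prop:det} with Theorems~\ref{thm:UB}
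and~\ref{thm:LB}. The other statements follow by solving for $n$. The upper
bound is applicable because $(C/(\eps\sqrt d))^d\ge2^d$ for $C\ge2$.
\end{proof}

A Monte Carlo method is called \emph{linear} if it has the form
$Bf=\sum_{a=1}^nf(X_a)\,g_a$, where the random nodes $X_a$ and the random
functions $g_a\in L_2$ do not depend on $f$. Define
\[
 a(n,d):=\inf_{B\text{ linear}}\ \sup_{f\in\Fm}\E\|f-Bf\|_2^2,\qquad
 w(n,d):=\inf_{\dim V\le n}\ \sup_{f\in\Fm}\dist_{L_2}(f,V)^2 .
\]
Thus $w(n,d)$ is the square of the Kolmogorov $n$-width of $\Fm$ in $L_2$.

\begin{theorem}\label{thm:L2}
For all $n\ge2$ and $d\ge1$ we have $a(n,d)\asymp w(n,d)\asymp\Lambda(n,d)$.
\end{theorem}

For $n<2^d$ this theorem makes no claim about nonlinear methods or about lower
bounds in $L_1$. Both proofs use Bakhvalov's principle~\cite{Ba}: it suffices to
bound the average error of deterministic algorithms for a random input.

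\subsection{The proof of the general lower bound}\label{sec:proofLB}

\paragraph{Step 1: A cube of monotone functions.}
We use the staircase functions of \cite{Pa,Ku}, but spend the whole range
$[-1,1]$ on the central layers. Let $m=\lceil(4n)^{1/d}\rceil\le8n^{1/d}$. For a
uniformly random cell index $i$, the variance of $|i|$ is less than $dm^2/12$.
By Chebyshev's inequality, $|i|$ is within $m\sqrt d/2$ of its mean with
probability at least $2/3$. Hence there are integers $a$ and $L$ such that the
set $J=\{i:a\le|i|<a+L\}$ and its cardinality $N$ satisfy
\begin{equation}\label{eq:NL}
 N\ge m^d/2\ge2n,\qquad L\le2m\sqrt d\le16\sqrt d\,n^{1/d}.
\end{equation}
For $z\in\R^J$, let $f_z$ be $-1$ on the cells with $|i|<a$, let it be $1$ on the
cells with $|i|\ge a+L$, and put
\[
 f_z|_{Q_i}=-1+\frac{2(|i|-a)+1+z_i}L\qquad\text{for }i\in J .
\]
Distinct indices $i\le i'$ satisfy $|i|<|i'|$, so $f_z\in\Fm$ whenever
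$z\in[-1,1]^J$. Linear functionals of $f_z$ are affine functionals of $z$. Given
an output $g$, define $\hat z\in\R^J$ by requiring that $f_{\hat z}$ and $g$ have
the same mean on $Q_i$ for all $i\in J$. Then
\begin{equation}\label{eq:reduce}
 \|f_z-g\|_1\ge\frac{\|z-\hat z\|_{\ell_1}}{L\,m^d}.
\end{equation}

\paragraph{Step 2: Linear measurements of a random point of the cube.}
Fix a deterministic algorithm, extended to all $z\in\R^J$ in any measurable way.
Let $G$ be the set of $z$ with $\|z-\hat z\|_{\ell_1}\le\delta N$, where
$\delta=1/100$. As in Heinrich~\cite{He}, we handle adaption by means of a
Gaussian measure. By Gram--Schmidt, and by adding measurements if necessary, we
may assume that the algorithm takes inner products of $z$ with $n$ adaptively
chosen orthonormal vectors.

Let $z$ be standard Gaussian. By induction on the number of measurements, the
conditional law of $z$ given the information is Gaussian, and its covariance is
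an orthogonal projection $\Pi$ of rank $r=N-n\ge N/2$. The principal $r\times r$
minors of $\Pi$ sum to $1$. Hence one of them, with index set $I$, is at least
$2^{-N}\ge4^{-r}$. The conditional density of $(z_i)_{i\in I}$ is then at most
$(2\pi)^{-r/2}2^r\le1$. On $G$, this vector lies in an $\ell_1$-ball of radius
$\delta N$ whose centre is fixed by the information. So the Gaussian measure of
$G$ is at most
\[
 \frac{(2\delta N)^r}{r!}\le(4\eu\delta)^r\le(4\eu\delta)^{N/2}.
\]
On $[-1,1]^J$ the uniform density is at most $(\pi\eu/2)^{N/2}$ times the
Gaussian density. A uniform point of this cube therefore lies in $G$ with
probability at most $(2\pi\eu^2\delta)^{N/2}\le1/2$.

\paragraph{Step 3: Conclusion.}
For uniform $z\in[-1,1]^J$, Step~2 gives $\E\|z-\hat z\|_{\ell_1}\ge N/200$. By
\eqref{eq:reduce} and \eqref{eq:NL}, the average error is at least
$1/(400L)\ge n^{-1/d}/(6400\sqrt d)$. This proves Theorem~\ref{thm:LB}.\qed

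\subsection{The proof for linear approximation}

The upper bounds in Theorem~\ref{thm:L2} are trivial if $\Lambda(n,d)=1$.
Otherwise they are given by the method $H$ and the space $V_{m,k}$ of
Theorem~\ref{thm:UB}; note that the bound on $\|f-Pf\|_2^2$ extends from $\Fs$ to
$\Fm$ by convexity.

Each realization of a linear method takes its values in a space of dimension at
most $n$. For both lower bounds it is thus enough to find a random $f\in\Fm$ with
$\E\dist(f,V)^2\ge c\Lambda(n,d)$ for every subspace $V\subset L_2$ of dimension
at most $n$. Let $P_V$ be the orthogonal projection onto $V$.

\paragraph{Step 1: Random signs on a random layer.}
Keep the notation of \eqref{eq:NL}. Choose $s$ uniformly from
$\{a,\dots,a+L-1\}$. Let $f$ be $-1$ on the cells with $|i|<s$ and $1$ on the
cells with $|i|>s$, and give the cells with $|i|=s$ independent fair signs. Let
$e_i$ be the $L_2$-normalized indicator of $Q_i$. Averaging first over the signs
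and then over $s$, we find
\begin{equation}\label{eq:L2large}
 \E\dist(f,V)^2\ge\frac1{L\,m^d}\sum_{i\in J}\|e_i-P_Ve_i\|_2^2
 \ge\frac{N-n}{L\,m^d}\ge\frac{n^{-1/d}}{64\sqrt d}.
\end{equation}
This holds for all $n$, and it settles the case $n\ge2^d$.

\paragraph{Step 2: A random Boolean function.}
In this step and the next we prove, for integers $k$, that a suitable random $f$
satisfies
\begin{equation}\label{eq:L2small}
 \E\dist(f,V)^2\ge c\,\frac{\sqrt d}k
 \qquad\text{if}\quad\sqrt d\le k\le\frac d{16}
 \quad\text{and}\quad32n\le\Bigl(\frac dk\Bigr)^{k/4}.
\end{equation}
We use a random monotone DNF of the kind studied by Talagrand~\cite{Ta} and in
\cite{BBL,MO,Ku}. Such functions are known to have substantial Fourier weight at
high degrees~\cite{MO}. Here we need to exclude all subspaces of small dimension.

The conditions on $k$ force $d\ge256$. Identify the $2^d$ cells of side $1/2$
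with the subsets $x\subset\{1,\dots,d\}$. Put $s_0=\lceil d/2\rceil$ and
$s_1=s_0+\lfloor d/k\rfloor\le3d/5$, and let $D$ be the union of the cells with
$s_0\le|x|\le s_1$. These are at least $d/k$ layers, all within $\sqrt d+1$ of
the middle. By Stirling's formula, $D$ has volume at least $c\sqrt d/k$.

For the $k$-subsets $T$ of $\{1,\dots,d\}$, let $\xi_T$ be independent Bernoulli
variables with mean $p=\frac12\binom{s_1}k^{-1}$. Define
\[
 f(x)=1-2\prod_{T\subset x}(1-\xi_T).
\]
This function is monotone. Write $N_x=\binom{|x|}k$. The coefficients of $f(x)$
with respect to the orthonormal variables $(\xi_T-p)/\sqrt{p(1-p)}$ are
\[
 g_T(x)=\begin{cases}
 2\sqrt{p(1-p)}\,(1-p)^{N_x-1}&\text{if }T\subset x,\\
 0&\text{otherwise.}\end{cases}
\]
From now on we restrict all functions, including those in $V$, to $D$. This
increases neither distances nor dimensions. By Bessel's inequality,
\begin{equation}\label{eq:Bessel}
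 \E\dist(f,V)^2\ge\sum_T\|g_T-P_Vg_T\|_2^2=\tr\bigl((1-P_V)\Sigma\bigr),
 \qquad\Sigma:=\sum_Tg_T\otimes g_T .
\end{equation}
On $D$ we have $(1-p)^{N_x}\ge1-pN_x\ge1/2$, and hence
\[
 \sum_Tg_T(x)^2=4pN_x(1-p)^{2N_x-1}\ge pN_x
 \ge\frac{\binom{s_0}k}{2\binom{s_1}k}
 \ge\frac12\exp\Bigl(-\frac{k(s_1-s_0)}{s_0-k}\Bigr)\ge\frac{\eu^{-3}}2 .
\]
Therefore $\tau:=\tr\Sigma\ge c\sqrt d/k$.

\paragraph{Step 3: The trace is spread over many eigenvalues.}
We use the following facts about the Johnson scheme, see
\cite[Section~9.1]{BCN}. For $k\le d/2$, the space of functions on $k$-subsets is
an orthogonal sum of spaces $U_0,\dots,U_k$ with
$\dim U_j=\binom dj-\binom d{j-1}$. Every matrix whose entries depend only on
$|T\cap T'|$ acts as a scalar on each $U_j$. Let $R$ be the transition matrix
that swaps a uniform element of $T$ with a uniform element outside $T$. Its
eigenvalue on $U_j$ is $1-\frac{j(d+1-j)}{k(d-k)}$.

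The Gram matrix $\Gamma=(\langle g_T,g_{T'}\rangle)$ has the same nonzero
eigenvalues as $\Sigma$, and its entries depend only on $|T\cap T'|$. If
$|T\cap T'|=k-1$, then $\Gamma_{TT'}/\Gamma_{TT}$ is a weighted average of the
numbers $(s-k)/(d-k)$ with $s_0\le s\le s_1$. These are at most $3/5$, so
$\tr(\Gamma R)\le3\tau/5$. Let $\tau_j\ge0$ be the trace of $\Gamma$ on $U_j$.
Then
\[
 \frac25\,\tau\le\sum_{j=0}^k\tau_j\,\frac{j(d+1-j)}{k(d-k)}
 \le\frac{16}{15}\sum_{j=0}^k\tau_j\,\frac jk
 \le\frac{16}{15}\Bigl(\frac\tau4+\sum_{j\ge k/4}\tau_j\Bigr),
\]
which gives $\sum_{j\ge k/4}\tau_j\ge\tau/8$. For $k/4\le j\le k$ we have
\[
 \dim U_j\ge\frac12\binom dj\ge\frac12\Bigl(\frac dk\Bigr)^{k/4}\ge16n .
\]
Keep only the eigenvalues that belong to these $j$. This yields an operator
$0\le\Sigma'\le\Sigma$ with $\tr\Sigma'\ge\tau/8$ and $\|\Sigma'\|\le\tau/(16n)$.
The right-hand side of \eqref{eq:Bessel} is at least
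$\tr\Sigma'-n\|\Sigma'\|\ge\tau/16$, and \eqref{eq:L2small} follows.

\paragraph{Step 4: The choice of $k$.}
Let $2\le n<2^d$. Put $\ell=\log_2n$, $y=\log_2(2d/\ell)$, $\kappa=100\ell/y$ and
$k=\lceil\max\{\sqrt d,\kappa\}\rceil$. Then
\[
 \Lambda(n,d)=\frac{\sqrt d}{\max\{\sqrt d,\ell/y\}}\le\frac{200\sqrt d}k .
\]
If $k>d/16$, then $\Lambda(n,d)\le3200/\sqrt d$, and \eqref{eq:L2large} suffices
because $n^{-1/d}\ge1/2$. If $k\le d/16$, then
$\log_2(d/\kappa)\ge\max\{4,y-8\}\ge y/3$. Since $t\log_2(d/t)$ is increasing for
$t\le d/16$,
\[
 \frac k4\log_2\frac dk\ge\frac\kappa4\log_2\frac d\kappa
 \ge\frac{100}{12}\,\ell\ge\ell+5 .
\]
So \eqref{eq:L2small} applies, and Theorem~\ref{thm:L2} is proved.\qed

\begin{thebibliography}{99}

\bibitem{Ba} \textsc{N.~S.~Bakhvalov}. On the approximate calculation of multiple
integrals. \emph{J. Complexity} 31:502--516, 2015. Russian original 1959.

\bibitem{Bl} \textsc{H.~Black}. Nearly optimal bounds for sample-based testing
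and learning of $k$-monotone functions. \emph{RANDOM} 2024; arXiv:2310.12375.

\bibitem{BBL} \textsc{A.~Blum, C.~Burch, J.~Langford}. On learning monotone
Boolean functions. \emph{Proc. 39th FOCS}, 408--415, 1998.

\bibitem{BCN} \textsc{A.~E.~Brouwer, A.~M.~Cohen, A.~Neumaier}.
\emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{BT} \textsc{N.~H.~Bshouty, C.~Tamon}. On the Fourier spectrum of
monotone functions. \emph{J. ACM} 43:747--770, 1996.

\bibitem{HY} \textsc{N.~Harms, Y.~Yoshida}. Downsampling for testing and learning
in product distributions. \emph{ICALP} 2022.

\bibitem{He} \textsc{S.~Heinrich}. Lower bounds for the complexity of Monte Carlo
function approximation. \emph{J. Complexity} 8:277--300, 1992.

\bibitem{HNW} \textsc{A.~Hinrichs, E.~Novak, H.~Wo\'zniakowski}. The curse of
dimensionality for the class of monotone functions and for the class of convex
functions. \emph{J. Approx. Theory} 163:955--965, 2011.

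\bibitem{KMS} \textsc{N.~Keller, E.~Mossel, A.~Sen}. Geometric influences.
\emph{Ann. Probab.} 40:1135--1166, 2012.

\bibitem{Ku} \textsc{R.~J.~Kunsch}. The difficulty of Monte Carlo approximation
of multivariate monotone functions. arXiv:1803.00099, 2018.

\bibitem{MO} \textsc{E.~Mossel, R.~O'Donnell}. On the noise sensitivity of
monotone functions. \emph{Random Structures Algorithms} 23:333--350, 2003.

\bibitem{Pa} \textsc{A.~Papageorgiou}. Integration of monotone functions of
several variables. \emph{J. Complexity} 9:252--268, 1993.

\bibitem{Sm} \textsc{S.~A.~Smolyak}. Quadrature and interpolation formulas for
tensor products of certain classes of functions. \emph{Soviet Math. Dokl.}
4:240--243, 1963.

\bibitem{Ta} \textsc{M.~Talagrand}. How much are increasing sets positively
correlated? \emph{Combinatorica} 16:243--258, 1996.

\bibitem{TWW} \textsc{J.~F.~Traub, G.~W.~Wasilkowski, H.~Wo\'zniakowski}.
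\emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}
\end{document}
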